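# Can Size Inference for Coq Afford Arithmetic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sized type theory $\mathrm{CIC}\widehat{*}$ of Chan, Li, and Bowman checks termination of Coq programs without asking the user for annotations. Its only operation on sizes is the successor, so it can't even bound a sum. The obvious remedy is a richer size algebra. How far can that remedy go?

We keep the typing rules of $\mathrm{CIC}\widehat{*}$, add monotone, unbounded operations on sizes, and compare sizes as functions on the naturals. We first show that adding only operations that outgrow the identity, such as addition and multiplication, makes no new program typable.

Our main result is that addition *together with* floor division by any constant $d \geq 2$ makes inference impossible, although comparing sizes remains decidable. Every decidable checker that accepts all typable programs also accepts a program that diverges and proves `False`. This holds for first-order programs over the naturals, in a fragment whose first-order definitions we prove total, and even if the sized types of all global definitions are supplied. The construction relies on the rule of $\mathrm{CIC}\widehat{*}$ that lets the components of a mutual fixpoint use different size variables; two suffice.

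## 1 Introduction

A proof assistant has to reject nonterminating recursive functions, since one such function can be enough to prove a false proposition. Sized types do this by refining inductive types with bounds. The type $\mathsf{Nat}^s$ contains the naturals below $s$, and a function on $\mathsf{Nat}^{\upsilon+1}$ may call itself only on $\mathsf{Nat}^{\upsilon}$.

Chan et al. (2023) adapt this idea to Coq with the calculus $\mathrm{CIC}\widehat{*}$. Their guiding constraint is backward compatibility: the user writes ordinary Coq, and every size is inferred. Sizes are built from variables, the successor $\hat{s}$, and $\infty$. This is enough to say that subtraction doesn't enlarge its first argument, but not enough for the following function `f`, which recurs on a midpoint.

```coq
Fixpoint half n := match n with O => O | S p => half' p end
with half' n := match n with O => O | S p => S (half p) end.

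Fixpoint f n :=
  match n with
  | O => O
  | S p => S (f (half (p + f p)))
  end.
```

Inductively, `p` and `f p` both have size $\upsilon$, and so does their midpoint. But the sum must be typed first, and the only size available for it is $\infty$.

Chan et al. point out that such gaps could be closed by enriching the size algebra, and here a little arithmetic does the job. If addition has type $\mathsf{Nat}^s \to \mathsf{Nat}^r \to \mathsf{Nat}^{s+r}$ and halving has type $\mathsf{Nat}^s \to \mathsf{Nat}^{\lfloor (s+1)/2 \rfloor}$, then the midpoint has size $\lfloor (\upsilon+\upsilon+1)/2 \rfloor = \upsilon$. Inequalities between such sizes belong to Presburger arithmetic, so they are decidable.

So can we add arithmetic to sizes and keep inferring them?

We study this question for the calculi $\mathrm{CIC}\widehat{*}(\mathcal{A})$, which have the rules of $\mathrm{CIC}\widehat{*}$ and a set $\mathcal{A}$ of additional monotone, unbounded size operations, with sizes compared as functions on the naturals. We prove two limits.

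- **Without division, addition gains nothing** (Theorem 4.2). If $\mathcal{A}$ consists of operations such as addition, multiplication, and exponentiation, then exactly the same programs are typable as in $\mathrm{CIC}\widehat{*}$. These operations gain nothing on top of maximum and minimum either.
- **With division, addition rules out inference** (Theorem 5.1 and Corollary 5.2). If $\mathcal{A}$ contains addition and $\lfloor \cdot/d \rfloor$ for some $d \geq 2$, then no algorithm separates the typable programs from those that diverge and prove `False`. The proof uses one mutual fixpoint with two size variables, which the rules of $\mathrm{CIC}\widehat{*}$ permit.

The second limit is stronger than undecidability of one type system. It can't be avoided by adding further operations or more permissive rules, or by switching to another termination method, so long as the result is sound and accepts what addition and division accept.

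Section 2 explains the ideas informally, and Section 3 defines the calculi. Section 4 proves the first limit and a termination theorem, and Section 5 proves the second limit. We discuss earlier work in Section 6 and what remains possible in Section 7.

## 2 Overview

Table 1 summarizes the results.

| Operations added to $\mathrm{CIC}\widehat{*}$ | Outcome |
|---|---|
| Any of $s+r$, $n \cdot s$ (for $n \geq 2$), $s \cdot r$, $2^s$ | No new typable programs |
| The same, on top of $\max$, $\min$, or both | No further typable programs |
| $s+r$ and $\lfloor s/d \rfloor$, with or without others | No checker is sound, complete, and decidable |

*Table 1. Enriching the size algebra while keeping the typing rules*

### 2.1 Sizes That Never Come Back

A size helps with termination when it can eventually be bounded by the size variable of a fixpoint. Once a size has grown to $\upsilon + \upsilon$, neither further additions nor a fixed number of case analyses will bring it back below $\upsilon$. It might as well have been $\infty$, and we show that it can be replaced by $\infty$ throughout any derivation.

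### 2.2 Computing in the Rounding Error

Division brings large sizes back, but it isn't obvious that this lets them simulate a machine. Sizes are only upper bounds, and they are monotone. They have no conditionals, and the typing rule for case expressions doesn't record which branch was taken. The usual simulation of a counter machine by tests for zero is therefore unavailable.

Instead, we hide one bit in the size $\upsilon + \tau + \beta$, where $\beta \in \{0,1\}$. This is monotone in $\upsilon$ and $\tau$ *however the bit depends on them*. Averaging two such sizes and rounding down computes the conjunction of their bits, while rounding up computes the disjunction.

### 2.3 Mutual Fixpoints as Grids

The mutual fixpoint rule gives each component its own size variable and increments only that variable when checking the component's body. If some components use $\upsilon$ and the others use $\tau$, the premises relate the bits at $(\upsilon, \tau)$ to those at $(\upsilon+1, \tau)$ and $(\upsilon, \tau+1)$. A single mutual fixpoint thus describes an infinite grid of monotone gates, on which we run a Turing machine.

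If the machine rejects, a bit reaches the diagonal and makes one recursive argument too large by one, and the program diverges. If it accepts, the computation dies out within a finite square. Repeating that square gives a periodic pattern of bits, and addition and division can express this pattern as a size. The typing derivation contains the whole run of the machine.

## 3 $\mathrm{CIC}\widehat{*}$ over a Size Algebra

### 3.1 Sizes and Subsizing

A **size algebra** $\mathcal{A}$ is a set of operations $\varphi : \mathbb{N}^n \to \mathbb{N}$, each unbounded and nondecreasing in every argument. In particular, it contains no constants. Its size expressions are

$$r, s ::= \upsilon \mid \hat{s} \mid \infty \mid \varphi(s_1, \dots, s_n) \qquad (\varphi \in \mathcal{A}).$$

We use $\upsilon, \tau, \sigma$ for size variables and $\mathrm{SV}(\cdot)$ for the set of size variables that occur in an object. For a number $n$, we write $s+n$ for the $n$-fold successor of $s$. For $d \geq 2$, the algebra $\mathcal{A}_d$ consists of addition and $\lfloor \cdot/d \rfloor$.

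We extend each operation to $\mathbb{N} \cup \{\infty\}$ by taking suprema. A **valuation** $\nu$ maps size variables to $\mathbb{N} \cup \{\infty\}$ and gives each size a value $[\![s]\!]_\nu$. It is **finite** if it never takes the value $\infty$. **Subsizing** is defined by

$$s \sqsubseteq r \quad\text{iff}\quad [\![s]\!]_\nu \leq [\![r]\!]_\nu \text{ for every finite } \nu.$$

By induction on $s$, the value $[\![s]\!]_\nu$ is monotone in $\nu$ and is the supremum of the values at finite valuations below $\nu$. Hence $s \sqsubseteq r$ implies the inequality at all valuations. Since operations are unbounded, every size has value $\infty$ when all variables do.

When $\mathcal{A}$ is empty, $s \sqsubseteq r$ holds exactly when $r$ contains $\infty$, or when $s = \upsilon+i$ and $r = \upsilon+j$ with $i \leq j$. This is the subsizing relation of Chan et al.

The calculus $\mathrm{CIC}\widehat{*}(\mathcal{A})$ is $\mathrm{CIC}\widehat{*}$ with these sizes and this relation, so that $\mathrm{CIC}\widehat{*}(\emptyset)$ is $\mathrm{CIC}\widehat{*}$. As there, $|t|$ erases all annotations from $t$. The erasure $|t|^\upsilon$ replaces annotations of the form $\upsilon+n$ by the position mark $*$ and erases all others. A **program** is a global environment. A bare program is **typable** if it is the erasure of a well-formed sized program.

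Reading sizes as naturals is appropriate for finitely branching types, and we make no consistency claim for $\mathrm{CIC}\widehat{*}(\mathcal{A})$ as a whole. Our lower bound uses only $\mathsf{Nat}$, so it also applies to designs that confine the new operations to that type.

### 3.2 A Simply Typed Fragment

The fragment $\lambda\widehat{*}(\mathcal{A})$ has types $t, u ::= \mathsf{Nat}^s \mid t \to u$ and the rules in Figure 1. A program is a list of definitions $\mathsf{Def}\ x : t := e$. It is well formed if each body has its declared type in the empty local environment, using only earlier definitions. The second premise of rule (const) likewise uses only the definitions before $x$.

$$
\frac{(x:t) \in \Gamma}{\Gamma \vdash x : t}\ \text{(var)}
\qquad
\frac{(\mathsf{Def}\ x : t := e) \in \Gamma_G \qquad \vdash \rho e : \rho t}{\Gamma \vdash x^\rho : \rho t}\ \text{(const)}
$$

$$
\frac{\Gamma\,(x:t) \vdash e : u}{\Gamma \vdash \lambda x : |t|.\, e : t \to u}\ \text{(lam)}
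\qquad
\frac{\Gamma \vdash e : t \to u \qquad \Gamma \vdash e' : t}{\Gamma \vdash e\ e' : u}\ \text{(app)}
$$

$$
\Gamma \vdash \mathsf{O} : \mathsf{Nat}^{\hat{s}}
\qquad
\Gamma \vdash \mathsf{S} : \mathsf{Nat}^s \to \mathsf{Nat}^{\hat{s}}
\qquad
\frac{\Gamma \vdash e : t \qquad t \leq u}{\Gamma \vdash e : u}\ \text{(sub)}
$$

$$
\frac{s \sqsubseteq r}{\mathsf{Nat}^s \leq \mathsf{Nat}^r}
\qquad
\frac{u \leq u'}{t \to u \leq t \to u'}
$$

$$
\frac{\Gamma \vdash e : \mathsf{Nat}^{\hat{s}} \qquad \Gamma \vdash e_0 : t \qquad \Gamma \vdash e_1 : \mathsf{Nat}^s \to t}{\Gamma \vdash \mathsf{case}\ e\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow e_0,\ \mathsf{S} \Rightarrow e_1 \rangle : t}\ \text{(case)}
$$

$$
\frac{\begin{array}{c}
\text{For each } k: \qquad t_k = \mathsf{Nat}^{s_{k,1}} \to \dots \to \mathsf{Nat}^{s_{k,n_k-1}} \to \mathsf{Nat}^{\upsilon_k} \to \mathsf{Nat}^{r_k} \\
\upsilon_k \notin \mathrm{SV}(\Gamma, s_{k,1}, \dots, s_{k,n_k-1}, e_k) \qquad \Gamma\,\overline{(f_j : t_j)} \vdash e_k : t_k[\upsilon_k := \hat{\upsilon}_k]
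\end{array}}{\Gamma \vdash \mathsf{fix}_m\ \langle \overline{f_k : |t_k|^{\upsilon_k} := e_k} \rangle : t_m[\upsilon_m := s]}\ \text{(fix)}
$$

*Figure 1. Typing and subtyping in $\lambda\widehat{*}(\mathcal{A})$*

Here $\rho$ is a size substitution, and every fixpoint recurs on its last argument. As in $\mathrm{CIC}\widehat{*}$, the variables $\upsilon_k$ may be equal or distinct, and their side condition concerns the local environment $\Gamma$. We abbreviate a branch $\mathsf{S} \Rightarrow \lambda x : \mathsf{Nat}.\, e$ to $\mathsf{S}\,x \Rightarrow e$, and omit the type $\mathsf{Nat}$ on binders.

Every derivation in the fragment yields one in $\mathrm{CIC}\widehat{*}(\mathcal{A})$ with $\mathsf{Nat} : \mathsf{Set}$. All simple types then have type $\mathsf{Set}$. Rule (case) is the dependent rule with a constant motive, up to $\beta$-conversion. The positivity premise of the full fixpoint rule holds because every size variable is positive in $\mathsf{Nat}^{r_k}$. The remaining rules are direct instances.

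### 3.3 Reduction and Sound Checkers

We write $\rhd^*$ for multi-step reduction of bare terms, and identify numbers with their numerals. Reduction applies anywhere in a term. It consists of $\beta$-reduction, unfolding a constant, selecting a case branch, and unfolding a fixpoint whose recursive argument is $\mathsf{O}$ or has the form $\mathsf{S}\,e$. It is confluent: any two reducts of a term have a common reduct (Chan et al., 2023).

**Definition 3.1.** A bare program is **contradictory** if it defines a constant $x : \mathsf{Nat} \to \mathsf{Nat}$ such that, for some numeral $n$, the terms $x\ n$ and $\mathsf{S}\,(x\ n)$ have a common reduct. A **checker** is a set of bare programs, which it is said to accept. It is **sound** if it accepts no contradictory program.

This asks very little of a checker. In a contradictory program, $x\ n$ has no normal form, since a normal form $v$ would equal $\mathsf{S}\,v$ by confluence. Moreover, reflexivity proves $x\ n = \mathsf{S}\,(x\ n)$, which proves `False`. So any checker for Coq that guarantees either weak normalization or consistency is sound.

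## 4 Metatheoretical Results

### 4.1 Expansive Operations Are Redundant

Call an operation $\varphi$ **expansive** if $\varphi(n, \dots, n) - n \to \infty$ as $n \to \infty$. Call it **uniform** if

$$\varphi(x_1+1, \dots, x_m+1) = \varphi(x_1, \dots, x_m) + 1$$

for all arguments. Addition, multiplication, exponentiation, and multiplication by a constant greater than one are expansive. Maximum and minimum are uniform.

Let $\mathcal{U}$ be a set of uniform operations and $\mathcal{X}$ a set of expansive ones, together forming a size algebra. For a size $s$ over $\mathcal{U} \cup \mathcal{X}$, let $s^\flat$ be the result of replacing by $\infty$ each maximal subexpression headed by an operation of $\mathcal{X}$. Let $\nu + n$ be the valuation $\nu$ with $n$ added to every variable.

**Lemma 4.1.** *For every finite $\nu$,*
$$\lim_{n \to \infty} \big([\![s]\!]_{\nu+n} - n\big) = [\![s^\flat]\!]_\nu.$$
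*Consequently, $s \sqsubseteq r$ implies $s^\flat \sqsubseteq r^\flat$.*

**Proof.** By induction on $s$. Variables, $\infty$, and successors are immediate. Let $s = \varphi(s_1, \dots, s_m)$ and $x_i(n) = [\![s_i]\!]_{\nu+n} - n$. By the induction hypothesis, $x_i(n)$ tends to $[\![s_i^\flat]\!]_\nu$. Its values are integers or $\infty$, so it is eventually nonnegative, and eventually constant if its limit is finite.

If $\varphi$ is expansive, then for large $n$ we have $[\![s]\!]_{\nu+n} - n \geq \varphi(n, \dots, n) - n$, which tends to $\infty$.

If $\varphi$ is uniform, then for large $n$ we have $[\![s]\!]_{\nu+n} - n = \varphi(x_1(n), \dots, x_m(n))$. Each argument is eventually constant or tends to $\infty$. Since $\varphi$ is monotone and extended by suprema, the limit is $\varphi$ applied to the limits, which is $[\![s^\flat]\!]_\nu$.

For the last claim, subtract $n$ from both sides of $[\![s]\!]_{\nu+n} \leq [\![r]\!]_{\nu+n}$ and take limits. ∎

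**Theorem 4.2 (Redundancy).** *If the operations of $\mathcal{U}$ are uniform and those of $\mathcal{X}$ are expansive, then a bare program is typable in $\mathrm{CIC}\widehat{*}(\mathcal{U} \cup \mathcal{X})$ if and only if it is typable in $\mathrm{CIC}\widehat{*}(\mathcal{U})$.*

**Proof.** A derivation over $\mathcal{U}$ is already one over $\mathcal{U} \cup \mathcal{X}$. Conversely, apply $\flat$ to every size in a derivation over $\mathcal{U} \cup \mathcal{X}$, including its environments, its size substitutions, and its subderivations for reduction, conversion, subtyping, and positivity. The rules of $\mathrm{CIC}\widehat{*}$ use sizes in five ways, and each is preserved.

1. They require two sizes to be identical, or a size to be $\infty$, a variable, or the successor of another size. The map $\flat$ fixes $\infty$ and variables, and commutes with the successor.
2. They substitute sizes, in the rules for definitions and (co)fixpoints. By induction on sizes, $(\rho s)^\flat = \rho^\flat s^\flat$.
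3. They test subsizing, in subtyping of (co)inductive types. This is Lemma 4.1.
4. They test that a size variable doesn't occur, in the rules for positivity, negativity, and (co)fixpoints. We have $\mathrm{SV}(s^\flat) \subseteq \mathrm{SV}(s)$.
5. They erase sizes. We have $|t^\flat| = |t|$, and also $|t^\flat|^\upsilon = |t|^\upsilon$, since $s^\flat$ has the form $\upsilon+n$ exactly when $s$ does.

Signatures carry only the size $\infty$ and are unchanged. We therefore obtain a derivation over $\mathcal{U}$ of a program with the same erasure. ∎

### 4.2 Termination of the Fragment

A lower bound against sound checkers would be empty if the fragment itself accepted a contradictory program. We rule this out with the method of Tait (1967).

**Theorem 4.3 (Termination).** *Let $\mathcal{A}$ be any size algebra. In a bare program typable in $\lambda\widehat{*}(\mathcal{A})$, every constant of type $\mathsf{Nat} \to \dots \to \mathsf{Nat}$, fully applied to numerals, reduces to a numeral. In particular, no such program is contradictory.*

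**Proof.** Interpret types as sets of closed bare terms:

$$[\![\mathsf{Nat}^s]\!]_\nu = \{ e \mid e \rhd^* n \text{ for some } n < [\![s]\!]_\nu \}, \qquad
[\![t \to u]\!]_\nu = \{ e \mid e\ a \in [\![u]\!]_\nu \text{ for all } a \in [\![t]\!]_\nu \}.$$

A term that reduces to a member of $[\![t]\!]_\nu$ is itself a member, and $t \leq u$ implies $[\![t]\!]_\nu \subseteq [\![u]\!]_\nu$. We show by induction on derivations that if $\Gamma \vdash e : t$, and $\gamma$ maps each $(x : u) \in \Gamma$ into $[\![u]\!]_\nu$, then $\gamma|e| \in [\![t]\!]_\nu$.

Variables, constructors, (lam), (app), and (sub) follow directly. In (const), the constant unfolds to $|e| = |\rho e|$, to which the induction hypothesis applies. In (case), the target reduces to some $n < [\![s]\!]_\nu + 1$. The expression then reduces to the first branch if $n = 0$, and otherwise to the second branch applied to $n - 1 < [\![s]\!]_\nu$.

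For (fix), let $q_k$ be the bare fixpoint selecting component $k$, with $\gamma$ applied. Consider the valuations $\mu$ that agree with $\nu$ outside the finitely many variables $\upsilon_k$. Their pointwise order is well founded, and $\gamma$ satisfies $\Gamma$ at each of them because no $\upsilon_k$ occurs in $\Gamma$. We show by an inner induction on $\mu$ that $q_k \in [\![t_k]\!]_\mu$ for every $k$.

Take arguments $\overline{b}, a$ in the interpretations of the argument types of $t_k$ at $\mu$. Then $a \rhd^* n$ for some $n < \mu(\upsilon_k)$. At the smaller valuation $\mu[\upsilon_k \mapsto n]$, every $q_j$ inhabits $t_j$ by the inner hypothesis. The outer hypothesis then shows that the unfolded body $e' = (\gamma|e_k|)\overline{[f_j := q_j]}$ belongs to

$$[\![\,t_k[\upsilon_k := \hat{\upsilon}_k]\,]\!]_{\mu[\upsilon_k \mapsto n]} = [\![t_k]\!]_{\mu[\upsilon_k \mapsto n+1]}.$$

The terms $\overline{b}$ are still valid arguments here, since their types don't mention $\upsilon_k$, and so is $n$. As $n+1 \leq \mu(\upsilon_k)$ and $r_k$ is monotone, $e'\ \overline{b}\ n \in [\![\mathsf{Nat}^{r_k}]\!]_\mu$. Since $q_k\ \overline{b}\ a \rhd^* e'\ \overline{b}\ n$, the inner induction is complete. Taking $\mu = \nu[\upsilon_m \mapsto [\![s]\!]_\nu]$ gives the conclusion of (fix).

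Finally, apply the result to the body of a constant at the valuation that is $\infty$ everywhere. There, every $[\![\mathsf{Nat}^s]\!]$ consists of all terms that reduce to numerals. ∎

## 5 Size Inference with Addition and Division

Fix $d \geq 2$. A **machine** is a deterministic Turing machine, started on a blank tape, that may accept, reject, or run forever. We use the classical fact that no decidable set of machines contains all those that accept and none that reject (Kleene, 1952).

**Theorem 5.1 (Inseparability).** *From a machine $M$ one can compute a first-order sized program $P_M$ of the form*

$$(\mathsf{Def}\ \mathit{grid} : \mathsf{Nat}^\tau \to \mathsf{Nat}^\tau \to \mathsf{Nat}^{\tau+\tau+1} := G)\ \ (\mathsf{Def}\ \mathit{loop} : \mathsf{Nat}^\tau \to \mathsf{Nat}^\tau := L)$$

*such that the following hold:*

1. *If $M$ accepts, then $P_M$ is well formed in $\lambda\widehat{*}(\mathcal{A}_d)$.*
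2. *If $M$ rejects, then $|P_M|$ is contradictory.*

**Corollary 5.2.** *Let $\mathcal{A}$ be a size algebra containing $\mathcal{A}_d$.*

1. *No sound, decidable checker accepts every program typable in $\lambda\widehat{*}(\mathcal{A})$. The same therefore holds for $\mathrm{CIC}\widehat{*}(\mathcal{A})$.*
2. *In $\lambda\widehat{*}(\mathcal{A})$, typability of bare programs and well-formedness of sized programs are both undecidable.*
3. *In $\lambda\widehat{*}(\mathcal{A}_d)$, derivations can be checked by an algorithm, but no computable function of the length of a well-formed program bounds the length of its shortest derivation.*

**Proof.** A checker as in (1) would accept $|P_M|$ whenever $M$ accepts, and never when $M$ rejects. This would separate the two sets of machines. By Theorem 4.3, so would a decision procedure for either problem in (2).

For (3), a size over $\mathcal{A}_d$ either contains $\infty$ and always has that value, or denotes a Presburger-definable function. Subsizing is thus decidable, and so is correctness of a derivation. A computable bound would then let us decide well-formedness by exhaustive search. ∎

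The two declared types in Theorem 5.1 don't depend on $M$, so giving them to the checker doesn't help. Together with Theorem 4.2, the corollary covers every selection of the operations in Table 1 that includes addition. If the selection has no division, addition can be deleted without losing a program. If it has a division, sound and complete inference is impossible.

The rest of this section proves Theorem 5.1.

### 5.1 Exact Arithmetic

We write $\mathsf{Nat}^{\leq s}$ for $\mathsf{Nat}^{\hat{s}}$, the type of naturals that are at most $s$. Define

$$\mathit{plus} = \mathsf{fix}\ \langle f : \mathsf{Nat} \to \mathsf{Nat}^* \to \mathsf{Nat} := \lambda y.\, \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow y,\ \mathsf{S}\,x \Rightarrow \mathsf{S}\,(f\ y\ x) \rangle \rangle.$$

For $0 \leq i < d$, let $\mathit{quot}_i$ select component $g_i$ of the mutual fixpoint whose components $g_0, \dots, g_{d-1} : \mathsf{Nat}^* \to \mathsf{Nat}$ are

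$$\begin{aligned}
g_i &:= \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow \mathsf{O},\ \mathsf{S}\,x \Rightarrow g_{i+1}\ x \rangle && (i < d-1), \\
g_{d-1} &:= \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow \mathsf{O},\ \mathsf{S}\,x \Rightarrow \mathsf{S}\,(g_0\ x) \rangle.
\end{aligned}$$

These are abbreviations for closed terms, copied wherever they are used. They contain no size variables.

**Lemma 5.3.** *We have $\mathit{plus}\ m\ n \rhd^* m+n$ and $\mathit{quot}_i\ n \rhd^* \lfloor (n+i)/d \rfloor$. In any environment and for all sizes $r, s$,*

$$\mathit{plus} : \mathsf{Nat}^{\leq r} \to \mathsf{Nat}^{\leq s} \to \mathsf{Nat}^{\leq r+s}, \qquad
\mathit{quot}_i : \mathsf{Nat}^{\leq s} \to \mathsf{Nat}^{\leq \lfloor (s+i)/d \rfloor}.$$

**Proof.** The reductions follow by induction on $n$. For the types, let $\sigma$ be fresh.

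In $\mathit{plus}$, give $f$ the type $\mathsf{Nat}^{\leq r} \to \mathsf{Nat}^\sigma \to \mathsf{Nat}^{r+\sigma}$. The branches have sizes $r+1$ and $r+\sigma+1$, both at most the required $r + \hat{\sigma}$.

In $\mathit{quot}_i$, give each $g_j$ the type $\mathsf{Nat}^\sigma \to \mathsf{Nat}^{r_j}$, where $r_j = \lfloor (\sigma+j+d-1)/d \rfloor$. The body of $g_j$ must return size $r_j[\sigma := \hat{\sigma}]$, whose value is $\lfloor (\sigma+j)/d \rfloor + 1$. This is a successor, so the branch $\mathsf{O}$ is well typed. It equals $r_{j+1}$ when $j < d-1$, and $r_0 + 1$ when $j = d-1$, so the other branch is well typed too.

In both cases, conclude by (fix) with $\sigma := \hat{s}$, followed by (sub). ∎

An **arithmetic expression** $F$ is built from variables using successor, addition, and the maps $x \mapsto \lfloor (x+i)/d \rfloor$ for $0 \leq i < d$. We can read it as a function on numbers, as a size expression, or as a term built from $\mathsf{S}$, $\mathit{plus}$, and $\mathit{quot}_i$. By induction on $F$, Lemma 5.3 shows that these readings agree.

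**Corollary 5.4.** *If $e_j \rhd^* n_j$ for each $j$, then $F(\overline{e}) \rhd^* F(\overline{n})$. If $\Gamma \vdash e_j : \mathsf{Nat}^{\leq s_j}$ for each $j$, then $\Gamma \vdash F(\overline{e}) : \mathsf{Nat}^{\leq F(\overline{s})}$.*

### 5.2 Gates and Periodic Sizes

Write $x + k \cdot y$ for $x$ with $y$ added $k$ times. Our two gates are the arithmetic expressions

$$x \wedge y = \left\lfloor \frac{x + (d-1) \cdot y}{d} \right\rfloor, \qquad
x \vee y = \left\lfloor \frac{x + (d-1) \cdot y + (d-1)}{d} \right\rfloor.$$

**Lemma 5.5 (Gates).** *For $c \in \mathbb{N}$ and $i, j \in \{0,1\}$,*
$$(c+i) \wedge (c+j) = c + \min(i,j), \qquad (c+i) \vee (c+j) = c + \max(i,j).$$

**Proof.** Let $v = i + (d-1)j$. The two left-hand sides are $c + \lfloor v/d \rfloor$ and $c + \lceil v/d \rceil$. We have $v = 0$ if both bits are $0$, $v = d$ if both are $1$, and $0 < v < d$ otherwise. ∎

Call $\beta : \mathbb{Z}^2 \to \{0,1\}$ a **pattern** if some power of $d$ is a period of $\beta$ in each coordinate. We write $[\phi]$ for $1$ if $\phi$ holds and $0$ if it doesn't. When describing the value of a size at finite valuations, we use $\upsilon$ and $\tau$ for their own values.

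**Lemma 5.6 (Patterns).** *For every pattern $\beta$, some size expression over $\mathcal{A}_d$ in the variables $\upsilon, \tau$ has value $\upsilon + \tau + \beta(\upsilon, \tau)$.*

**Proof.** Let the period be $N = d^j$. Floor division by $N$ is expressed by $j$ nested floor divisions by $d$. Hermite's identity states that

$$\upsilon = \sum_{i=0}^{N-1} \left\lfloor \frac{\upsilon+i}{N} \right\rfloor.$$

Given a residue $c$, choose $0 \leq i < N$ with $c + i + 1 \equiv 0 \pmod N$, and replace the $i$th summand by $\lfloor (\upsilon+i+1)/N \rfloor$. This raises the sum by one exactly when $N$ divides $\upsilon+i+1$. We obtain a size $X_c(\upsilon)$ with value $\upsilon + [\upsilon \equiv c \pmod N]$. By Lemma 5.5,

$$(X_c(\upsilon) + \tau) \wedge (\upsilon + X_{c'}(\tau))$$

has value $\upsilon + \tau + [(\upsilon, \tau) \equiv (c, c') \pmod N]$. Starting from $\upsilon + \tau$, combine these sizes using $\vee$ over all pairs of residues with $\beta(c, c') = 1$. ∎

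### 5.3 Grid Circuits

**Definition 5.7.** A **grid circuit** has finitely many **wires**, each either horizontal or vertical. Some wires are **sources**, and one horizontal wire is called $\mathit{bad}$. The circuit also has finitely many **rules** $p \leftarrow q_1, \dots, q_m$ between wires, with $m \geq 1$.

Let $\mathit{step}(p)$ be $(1,0)$ if $p$ is horizontal and $(0,1)$ if it is vertical. The relation "$p$ is **on** at $z$", for $z \in \mathbb{N}^2$, is the least one such that:

- horizontal sources are on at every $(0,b)$, and vertical sources at every $(a,0)$; and
- if $p \leftarrow q_1, \dots, q_m$ is a rule and all $q_i$ are on at $z$, then $p$ is on at $z + \mathit{step}(p)$.

The circuit **fails** if $\mathit{bad}$ is on at some point $(n,n)$.

**Definition 5.8.** A **certificate** for a grid circuit assigns a pattern $\beta_p$ to each wire so that:

- **(C1)** $\beta_p(0,b) = 1$ for horizontal sources and $\beta_p(a,0) = 1$ for vertical sources, for all $a, b \in \mathbb{Z}$;
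- **(C2)** for each rule $p \leftarrow q_1, \dots, q_m$ and each $z \in \mathbb{Z}^2$, if all $\beta_{q_i}(z) = 1$ then $\beta_p(z + \mathit{step}(p)) = 1$; and
- **(C3)** $\beta_{\mathit{bad}}$ is $0$ everywhere.

**Lemma 5.9 (Simulation).** *From a machine $M$ one can compute a grid circuit that has a certificate if $M$ accepts, and fails if $M$ rejects.*

The circuit lays out successive configurations of $M$ on the grid, with one group of wires per symbol. The point that needs care is that the entire configuration must disappear after $M$ halts, so that the picture can be repeated periodically. The full proof is in Appendix A.

### 5.4 From Circuits to Programs

Fix a grid circuit. For each wire $p$, we define a function $f_p$ of the two coordinates that recurs on the coordinate along which $p$ runs. The recursive argument comes last, so we write

$$p\langle x, y \rangle = \begin{cases} f_p\ y\ x & \text{if } p \text{ is horizontal,} \\ f_p\ x\ y & \text{if } p \text{ is vertical.} \end{cases}$$

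The rules for $p$ are evaluated by the term

$$C_p = (\mathsf{S}\,x + \mathsf{S}\,y) \ \vee \bigvee_{p \leftarrow q_1, \dots, q_m} \big( q_1\langle x,y \rangle \wedge \dots \wedge q_m\langle x,y \rangle \big),$$

where the gates associate to the left. If $p$ has no rules, this is just $\mathsf{S}\,x + \mathsf{S}\,y$. Let $\varepsilon_p = [p \text{ is a source}]$. The components $f_p : \mathsf{Nat} \to \mathsf{Nat}^* \to \mathsf{Nat}$ are

$$\begin{aligned}
f_p &:= \lambda y.\, \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow \mathsf{S}^{2+\varepsilon_p}\, y,\ \ \mathsf{S}\,x \Rightarrow \mathsf{S}\ C_p \rangle && (p \text{ horizontal}), \\
f_p &:= \lambda x.\, \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow \mathsf{S}^{2+\varepsilon_p}\, x,\ \ \mathsf{S}\,y \Rightarrow \mathsf{S}\ C_p \rangle && (p \text{ vertical}).
\end{aligned}$$

The body $G$ of $\mathit{grid}$ is the mutual fixpoint of all the $f_p$, selecting $f_{\mathit{bad}}$. The body of $\mathit{loop}$ doesn't depend on the circuit:

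$$\begin{aligned}
L = \mathsf{fix}\ \langle f : \mathsf{Nat}^* \to \mathsf{Nat}^* := \lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ \langle\ & \mathsf{O} \Rightarrow \mathsf{O}, \\
& \mathsf{S}\,x \Rightarrow \mathsf{case}\ T\ \mathsf{of}\ \langle \mathsf{O} \Rightarrow \mathsf{O},\ \mathsf{S}\,y \Rightarrow \mathsf{S}\,(f\ y) \rangle\ \rangle \rangle,
\end{aligned}$$

where

$$T = \mathit{quot}_{d-1}\ \big( \mathit{grid}\ x\ x + (d-2) \cdot \mathsf{S}\,x \big)$$

and $\mathit{grid}$ carries the empty size substitution. Let $P$ be these two definitions with the declared types of Theorem 5.1. Neither body contains a size expression, so $P$ can be computed from the circuit without knowing a certificate.

### 5.5 Evaluation

**Lemma 5.10.** *With each $f_p$ replaced by the fixpoint that selects it, we have for all wires $p$ and all $a, b \in \mathbb{N}$,*
$$p\langle a, b \rangle \ \rhd^*\ a + b + 2 + [p \text{ is on at } (a,b)].$$

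**Proof.** By induction on $a+b$. We treat horizontal $p$, as the vertical case is symmetric.

If $a = 0$, the term reduces to $b + 2 + \varepsilon_p$. A horizontal wire is on at $(0,b)$ exactly when it is a source.

If $a = a'+1$, the term reduces to $\mathsf{S}\ C_p$ with $a'$ for $x$ and $b$ for $y$. Let $c = a' + b + 2$. The subterm $\mathsf{S}\,x + \mathsf{S}\,y$ reduces to $c$, and by the induction hypothesis each $q\langle a', b \rangle$ reduces to $c + [q \text{ is on at } (a',b)]$. By Corollary 5.4 and Lemma 5.5, $C_p$ reduces to $c+1$ if some rule for $p$ has all its premises on at $(a',b)$, and to $c$ otherwise. That condition holds exactly when $p$ is on at $(a,b)$. ∎

**Lemma 5.11.** *If the circuit fails, then $|P|$ is contradictory.*

**Proof.** Suppose $\mathit{bad}$ is on at $(n,n)$. Then $\mathit{grid}\ n\ n \rhd^* 2n+3$ by Lemma 5.10, so $T[x := n]$ reduces to

$$\left\lfloor \frac{2n + 3 + (d-2)(n+1) + d - 1}{d} \right\rfloor = n+2.$$

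Hence $L\ (n+1) \rhd^* \mathsf{S}\,(L\ (n+1))$. The latter term is a common reduct of $\mathit{loop}\ (n+1)$ and $\mathsf{S}\,(\mathit{loop}\ (n+1))$. ∎

### 5.6 Typing

**Lemma 5.12.** *If the circuit has a certificate, then $P$ is well formed in $\lambda\widehat{*}(\mathcal{A}_d)$.*

**Proof.** A translate of a pattern is a pattern. So by Lemma 5.6, there are sizes $E_p$ with values

$$E_p = \upsilon + \tau + \beta_p(\upsilon-1, \tau-1).$$

*The definition of grid.* We apply (fix) in the empty local environment, with

$$\begin{aligned}
f_p &: \mathsf{Nat}^\tau \to \mathsf{Nat}^\upsilon \to \mathsf{Nat}^{\leq E_p} \quad \text{and size variable } \upsilon && (p \text{ horizontal}), \\
f_p &: \mathsf{Nat}^\upsilon \to \mathsf{Nat}^\tau \to \mathsf{Nat}^{\leq E_p} \quad \text{and size variable } \tau && (p \text{ vertical}).
\end{aligned}$$

The size variable of a component occurs neither in its first argument type nor in its body. Each $E_p$ depends on both variables, so each type erases to $\mathsf{Nat} \to \mathsf{Nat}^* \to \mathsf{Nat}$, as written in $G$.

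We check the body of a horizontal $f_p$; the vertical case is symmetric. We have $y : \mathsf{Nat}^\tau$ and $z : \mathsf{Nat}^{\hat{\upsilon}}$. Both branches must have type $\mathsf{Nat}^{\leq E'}$, where $E' = E_p[\upsilon := \hat{\upsilon}]$ has value

$$\upsilon + \tau + 1 + \beta_p(\upsilon, \tau-1).$$

- The first branch has type $\mathsf{Nat}^{\leq \tau+1+\varepsilon_p}$, so we need $\varepsilon_p \leq \upsilon + \beta_p(\upsilon, \tau-1)$. This is immediate when $\upsilon \geq 1$, and follows from (C1) when $\upsilon = 0$.
- In the second branch, $x : \mathsf{Nat}^\upsilon$. Thus $\mathsf{S}\,x + \mathsf{S}\,y : \mathsf{Nat}^{\leq \upsilon+\tau}$, and $q\langle x,y \rangle : \mathsf{Nat}^{\leq E_q}$ for wires $q$ of either direction. By Corollary 5.4 and Lemma 5.5, $C_p : \mathsf{Nat}^{\leq R}$ for a size $R$ with value
  $$\upsilon + \tau + [\text{some rule } p \leftarrow q_1, \dots, q_m \text{ has all } \beta_{q_i}(\upsilon-1, \tau-1) = 1].$$
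  By (C2), the last summand is at most $\beta_p(\upsilon, \tau-1)$. Therefore $R + 1 \sqsubseteq E'$, and $\mathsf{S}\ C_p$ has the required type.

We select $f_{\mathit{bad}}$ and substitute $\tau$ for its size variable $\upsilon$. By (C3), $E_{\mathit{bad}}[\upsilon := \tau]$ has value $\tau+\tau$. Rule (sub) now gives $G : \mathsf{Nat}^\tau \to \mathsf{Nat}^\tau \to \mathsf{Nat}^{\leq \tau+\tau}$, which is its declared type.

*The definition of loop.* We apply (fix) with $f : \mathsf{Nat}^\tau \to \mathsf{Nat}^\tau$ and size variable $\tau$, which occurs neither in the empty local environment nor in the body. In the outer successor branch, $x : \mathsf{Nat}^\tau$. By (const) with the empty substitution, $\mathit{grid}\ x\ x : \mathsf{Nat}^{\leq \tau+\tau}$. Since $\mathsf{S}\,x : \mathsf{Nat}^{\leq \tau}$ and $\lfloor (d\tau + d - 1)/d \rfloor = \tau$, Corollary 5.4 and (sub) give $T : \mathsf{Nat}^{\leq \tau}$.

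The inner successor branch therefore has $y : \mathsf{Nat}^\tau$, so $\mathsf{S}\,(f\ y) : \mathsf{Nat}^{\hat{\tau}}$. The two branches $\mathsf{O}$ have this type as well. Instantiating $\tau$ by itself gives $L : \mathsf{Nat}^\tau \to \mathsf{Nat}^\tau$. ∎

Reusing the name $\tau$ in $\mathit{loop}$ lets us follow the rules literally. What the proof needs is only that a global function can be applied at the size of an enclosing fixpoint. The motivating example of Chan et al., in which `div` calls `minus`, needs the same.

**Proof of Theorem 5.1.** Let $P_M$ be the program of Section 5.4 for the circuit of Lemma 5.9. If $M$ accepts, apply Lemma 5.12. If $M$ rejects, apply Lemma 5.11. ∎

## 6 Related Work

Two lines of work meet here: the design of size algebras, and undecidability results for finding termination arguments and invariants.

### 6.1 Size Algebras and Inference

Hughes et al. (1996) introduce sized types with linear size expressions. Barthe et al. (2005, 2006) develop inference for the successor algebra, first for System F and then for CIC. Chan et al. (2023) add definitions and the mutual fixpoint rule that we use, and measure the cost of inference in Coq. Blanqui (2018) gives a type-checking algorithm parameterized by the size algebra, and proves that constraints in the successor algebra can be solved in polynomial time.

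Several systems go beyond the successor. Barthe et al. (2008) use addition together with a new type former, sized products. Theorem 4.2 fixes the typing rules, so it doesn't apply to that extension. Sacchini (2014) gives an inference algorithm for sizes with constant multiplication, which lack the sums that our lower bound needs. For richer arithmetic, Chin and Khoo (2001) infer sized types by approximation, and Avanzini and Dal Lago (2017) reduce inference to solving constraints on unknown size functions. Corollary 5.2 shows that, for $\mathrm{CIC}\widehat{*}$ with addition and division, any sound method that always terminates must miss typable programs.

### 6.2 Undecidability

The closest result on sizes that we know is by Shkaravska et al. (2009). They show that type checking with exact polynomial sizes is undecidable, through the Diophantine conditions that arise in checking. Mitterwallner et al. (2024) show that it is undecidable whether a rewrite system can be proved terminating by a linear interpretation. In our setting, every individual size comparison is decidable, and the lower bound extends to every sound checker that subsumes the type system. We know of no earlier result of this kind for sized types.

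Shoham (2018), following a scheme of Padon et al. (2016), shows that inferring linear integer invariants is undecidable. We borrow the idea that a halting run can be recorded in a finite annotation. Those invariants may use disjunctions and equalities, and they see the tests that the program performs. Sizes have none of these features, which is why we need the encoding of Sections 5.2 and 5.4.

Playing a periodic solution against a finite obstruction goes back to the work of Gurevich and Koryakov (1972) on tilings. The computation tableau is standard, as is simulation by monotone circuits (Goldschlager, 1977). Obtaining Boolean gates by rounding a sum is folklore.

## 7 Perspectives on Richer Sizes

Chan et al. argue from performance measurements that users should be allowed to write sizes. With addition and division, the same conclusion follows from computability. Corollary 5.2 also says something about where the sizes have to go. Signatures on global definitions aren't enough, and neither is a core language that keeps only position marks on fixpoints, because even checking such a core program is undecidable. In our examples, the missing information is the result sizes of the components of one mutual fixpoint.

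Our theorems leave several designs open. The lower bound uses two size variables in one mutual fixpoint, and we don't know whether it survives when all components must share a variable. It uses all valid inequalities between sizes, so a deliberately weaker subsizing relation might escape it. Division without addition is covered by neither theorem. Nor is addition with size constants but no division, as in the algebra of Hughes et al.

So can size inference for Coq afford arithmetic? Under the rules of $\mathrm{CIC}\widehat{*}$, addition alone accepts no new programs. Once halving is added too, a sound checker that always answers must either reject some typable programs or ask the user for their sizes.

## Appendix A. Simulating a Machine on the Grid

**Lemma 5.9 (Simulation).** *From a machine $M$ one can compute a grid circuit that has a certificate if $M$ accepts, and fails if $M$ rejects.*

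**Proof.** After a standard effective transformation, $M$ has one tape with cells $1, 2, \dots$. It starts on cell $1$ in a nonhalting state $q_0$, moves left or right at every step, and never moves left from cell $1$.

*Configurations.* A **symbol** is a tape letter $c$, a **head** $(q,c)$ consisting of a state and a letter, or one of the markers $\mathsf{beg}$ and $\mathsf{end}$. Tape letters and heads with nonhalting states are **live**. We write $\square$ for the blank letter.

The configuration at time $n$ is a word $w_n$, indexed from $0$, that begins with $\mathsf{beg}$ and ends with $\mathsf{end}$. Initially $w_0 = \mathsf{beg}\ (q_0, \square)\ \mathsf{end}$. To obtain $w_{n+1}$ from a nonhalting $w_n$, first insert a blank before $\mathsf{end}$ if the head is next to it, and then perform one step of $M$.

The next content of a tape cell is a function $\delta(l,m,r)$ of its own symbol $m$ and its neighbours $l$ and $r$. We use $\delta$ on the triples where $m$ is live, $l$ is live or $\mathsf{beg}$, $r$ is live or $\mathsf{end}$, and at most one of the three is a head.

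*Wires.* The horizontal wires are $\mathit{west}$, $\mathit{bad}$, and $\alpha^0$ for each symbol $\alpha$. The vertical wires are $\alpha^1, \alpha^2, \alpha^3$ for each symbol $\alpha$, and $\mathit{south}^0, \dots, \mathit{south}^3$. The sources are $\mathit{west}$ and $\mathit{south}^0$, and they have no rules.

For $0 \leq j < 3$, we have the delay rules

$$\alpha^{j+1} \leftarrow \alpha^j, \qquad \mathit{south}^{j+1} \leftarrow \mathit{south}^j.$$

Thus $\mathit{south}^j$ is on exactly at the points $(a,j)$. The wire $\alpha^j$ is on at $(a,b)$ exactly when $b \geq j$ and $\alpha^0$ is on at $(a, b-j)$.

The initial configuration is produced by

$$\mathsf{beg}^0 \leftarrow \mathit{west}, \mathit{south}^1 \qquad (q_0, \square)^0 \leftarrow \mathit{west}, \mathit{south}^2 \qquad \mathsf{end}^0 \leftarrow \mathit{west}, \mathit{south}^3.$$

Steps of the machine are performed by

$$\begin{array}{lll}
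\text{(R1)} & \delta(l,m,r)^0 \leftarrow l^2, m^1, r^0 & \text{for each triple as above,} \\
\text{(R2)} & \mathsf{beg}^0 \leftarrow \mathsf{beg}^1, r^0 & \text{for each live } r, \\
\text{(R3)} & \mathsf{end}^0 \leftarrow c^2, \mathsf{end}^1 & \text{for each tape letter } c, \\
\text{(R4)} & \delta(h, \square, \mathsf{end})^0 \leftarrow h^2, \mathsf{end}^1 & \text{for each live head } h, \\
\text{(R5)} & \mathsf{end}^0 \leftarrow h^3, \mathsf{end}^2 & \text{for each live head } h.
\end{array}$$

Finally, we have $\mathit{bad} \leftarrow \mathit{bad}$, and $\mathit{bad} \leftarrow h^0$ for each head $h$ in the rejecting state.

*The run.* Say that **layer** $n \geq 0$ has $\alpha$ at **position** $x \in \mathbb{Z}$ if $\alpha^0$ is on at $(n+1, n+x+1)$. No wire $\alpha^j$ is on at a point $(0,b)$, and $\mathit{west}$ is on only at such points. So layer $0$ is exactly $w_0$, and all later layers come from (R1)–(R5).

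One of these rules writes its conclusion at position $x$ of layer $n+1$ when its premises are on at $(n+1, n+x+2)$. A premise $\alpha^j$ is on there exactly when layer $n$ has $\alpha$ at position $x+1-j$.

Suppose that layer $n$ is a nonhalting $w_n$, with $\mathsf{end}$ at position $\ell$. Then (R2) writes position $0$, and (R1) writes positions $1, \dots, \ell-1$. If the head is not at $\ell-1$, then (R3) keeps $\mathsf{end}$ at $\ell$. If it is, then (R4) writes the new tape cell at $\ell$, and (R5) puts $\mathsf{end}$ at $\ell+1$. No other instance applies. By induction, layer $n$ is exactly $w_n$ for every $n$ up to and including the halting time.

Now let $M$ halt at time $H$, with the head at position $x_0 \geq 1$ and $\mathsf{end}$ at position $\ell$.

*If $M$ rejects,* the rejecting head is on at $(H+1, H+x_0+1)$. Then $\mathit{bad}$ is on at $(a, H+x_0+1)$ for every $a \geq H+2$. This includes $a = H+x_0+1$, so the circuit fails.

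*If $M$ accepts,* the only head in layer $H$ isn't live, so it is a premise of none of (R1)–(R5). From then on, only instances without heads apply. They copy a symbol to the same position in the next layer, and they do so only if all neighbouring positions within $0, \dots, \ell$ are occupied.

Position $x_0$ is empty in layer $H+1$. Hence all positions within distance $i$ of $x_0$ are empty in layer $H+1+i$, and every layer from $H+1+\ell$ onward is empty. So the wires $\alpha^j$ are on at only finitely many points. No rejecting head ever appears, so $\mathit{bad}$ is never on.

Choose a power $N \geq 4$ of $d$ that exceeds both coordinates of all these points. For $z \in \mathbb{Z}^2$, let $z \bmod N$ be its representative in the square $\{0, \dots, N-1\}^2$, and define

$$\beta_p(z) = [\,p \text{ is on at } z \bmod N\,].$$

These are patterns, and they satisfy (C1) and (C3).

For (C2), suppose that the premises of a rule for $p$ are all on at $z' = z \bmod N$. Then $p$ is on at $z' + \mathit{step}(p)$. Since sources have no rules and $\mathit{bad}$ is never on, $p$ is either some $\alpha^j$ or some $\mathit{south}^j$ with $j \geq 1$. In the first case, $z' + \mathit{step}(p)$ lies in the square by the choice of $N$. In the second, it has the same first coordinate as $z'$ and has second coordinate $j \leq 3$, so it lies in the square as well. It therefore equals $(z + \mathit{step}(p)) \bmod N$, and $\beta_p(z + \mathit{step}(p)) = 1$. ∎
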